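# Red Spiders on a Single Thread: Determinacy Is Undecidable for Path-Shaped Binary Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that conjunctive query determinacy, finite or unrestricted, under set semantics, is undecidable even when the database is a directed graph and the query and every view are oriented paths with two free variables. The query is fixed. In the query, and in all views but one, the free variables are the ends of the path. Without this one exception the problem is decidable in polynomial time.

## I. Introduction

Suppose that a directed graph is hidden from us, and that we are only told which pairs of its vertices are joined by walks of a few given shapes. Can we work out which pairs are joined by a walk of one more shape? This is about the simplest instance of the determinacy problem:

> We are given a finite set $\mathcal Q$ of conjunctive queries, called views, and a conjunctive query $Q_0$. Does $\mathcal Q$ **determine** $Q_0$? That is, do any two structures that agree on all the views also agree on $Q_0$?

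A *two-way path query* is a word $w$ over the relation symbols and their inverses. It returns the pairs $(x,y)$ joined by a walk spelling $w$. A *look-ahead query* has the form
$$w(x,y)\wedge\exists y'\,w'(y,y').$$
Its body is again an oriented path, but the second free variable lies inside the path. Our main result is:

**Theorem 1.** *Over the signature with one binary relation $E$ and no constants, there are a two-way path query $Q_0$, a finite set $\mathcal Q$ of two-way path queries, a look-ahead query $\Lambda$, and words $w_1,w_2,w_3$ with the following property. For $\mathcal Q_N=\mathcal Q\cup\{\Lambda,\ w_1w_2^Nw_3\}$, no decidable set separates*
$$\{N:\mathcal Q_N\text{ determines }Q_0\}$$
*from*
$$\{N:\mathcal Q_N\text{ does not determine }Q_0\text{ over finite structures}\}.$$

The one look-ahead cannot be spared:

**Theorem 2.** *If $Q_0$ and all the views are two-way path queries, then finite and unrestricted determinacy coincide and are decidable in polynomial time.*

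Gogacz and Marcinkowski proved that determinacy of conjunctive queries is undecidable, first in the unrestricted case [GM15] and then in the finite one [GM16]. The views of [GM15] are pairs of many-legged spiders with up to six free variables. Their signature has constants and a ternary relation, and it grows with the instance. For path-shaped queries, undecidability was obtained with the help of disjunction: for regular path queries [GMO18], and then for finite unions of path queries [GMO19]. See [M20] for an account of the area.

On the positive side, determinacy is decidable when each view has one free variable [NSV10]. It is also decidable for one-way path queries [A11], a result that [P11] extends to one-way path views and more general queries.

Theorem 1 brings undecidability up to both of these cases. Two free variables suffice, which is optimal by [NSV10]. The bodies need no cycles, branching or disjunction. To our knowledge, undecidability under set semantics was not known for conjunctive views with two free variables, even with arbitrary bodies and signatures.

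Several ingredients are borrowed. The green-red formulation, and the idea of recording information in an edge of the opposite colour, come from [GM15]. Recursive inseparability is used as in [GMO19]. Representing a partial order by oriented paths is a known technique; see [HN05]. Theorem 2 is a short extension of the criterion for one-way paths [A11], in the form stated in [KMO22, Fact 10].

### A. Finite vs. unrestricted case

Unrestricted determinacy implies finite determinacy. So the positive instances of either variant separate the two sets in Theorem 1, and both variants are undecidable.

> **Outline.** Section III proves Theorem 2. The rest of the paper proves Theorem 1. Sections IV–VI encode a counter machine by views. Section VII shows that acceptance implies determinacy. Sections VIII and IX build a finite counterexample from a rejecting computation.

## II. Preliminaries

### A. Words and walks

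All relation symbols are binary, and we call them *letters*. A *word* is a nonempty sequence of letters $\ell$ and inverse letters $\ell^{-1}$. The word $w^{-1}$ is $w$ reversed, with every symbol inverted. A *$w$-walk* follows an $\ell$-edge forwards for each $\ell$ in $w$, and backwards for each $\ell^{-1}$. It may repeat vertices and edges.

### B. Green-red structures

We draw two structures on one set of vertices, one in green ($G$) and one in red ($R$). The colour opposite to $X$ is $\bar X$. For an integer $n$, let $\chi(n)=G$ if $n$ is even and $\chi(n)=R$ if $n$ is odd.

We write $x\xrightarrow{w}_X y$ if there is a $w$-walk from $x$ to $y$ with all edges of colour $X$. Such a walk is *monochromatic*.

A coloured structure is *balanced* for a query if its green and red parts give the same answer. Thus $\mathcal Q$ determines $Q_0$ exactly when every structure balanced for all of $\mathcal Q$ is balanced for $Q_0$. By symmetry, it is enough to show that every green answer to $Q_0$ is also a red answer.

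### C. Counter machines

A two-counter machine has configurations $(q,i,s)$, where $q$ is a state and $i,s\in\mathbb N$. Its transitions are triples $(q,\mathit{op},q')$, where $\mathit{op}$ is $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{zero}_j$ for $j\in\{1,2\}$. A decrement is enabled when the counter is positive, and a zero test when it is zero. On input $N$ the machine starts in $(q_0,N,0)$.

Deterministic two-counter machines compute every partial recursive function when the input $n$ is presented as $2^n$ [Min67, Chapter 14]. We can therefore fix a deterministic machine $\mathcal M$, with halting states $\mathrm{acc}$ and $\mathrm{rej}$, such that no decidable set separates its accepted inputs from its rejected inputs.

## III. Life without a look-ahead

Let $Q_0=\ell_1\cdots\ell_n$, where each $\ell_i$ is a letter or an inverse letter. Form an undirected graph on $\{0,\dots,n\}$ by joining $i<j$ whenever $\ell_{i+1}\cdots\ell_j$ is a view or the inverse of a view. Let $C$ be the component of $0$. Theorem 2 follows from:

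**Lemma 3.** *If $n\in C$, the views determine $Q_0$. Otherwise there is a finite counterexample.*

*Proof.* Take a balanced structure with a green $Q_0$-walk from $x$ to $y$. For every $i\in C$ there is a $Q_0$-walk from $x$ to $y$ whose first $i$ steps are red and whose other steps are green. Indeed, this holds for $i=0$. To pass along an edge $\{i,j\}$, use the corresponding view to recolour the segment between positions $i$ and $j$. If $n\in C$, we obtain a red walk.

Now let $n\notin C$. Take vertices $(i,\alpha)$ with *level* $0\le i\le n$ and *bit* $\alpha\in\mathbb Z_2$. Add edges so that $\ell_i$ leads from $(i-1,\alpha)$

- to $(i,\alpha)$ in green;
- to $(i,\ \alpha+[i-1\in C]+[i\in C])$ in red.

Also add *horizontal* edges, with all letters and in both colours, between any two vertices of the same level, loops included.

A $Q_0$-walk from $(0,0)$ to level $n$ must ascend at every step. It ends in $(n,0)$ if it is green and in $(n,1)$ if it is red. So the structure is not balanced for $Q_0$.

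Consider a monochromatic walk spelling a view. There are three cases.

- It has a horizontal step. Follow the same sequence of levels in the other colour, and use that step to correct the bit.
- It has no horizontal step, but turns back somewhere. Replace the two steps at the turn by horizontal ones, and apply the first case.
- It goes monotonically from level $i$ to level $j$. Then $i$ and $j$ are both in $C$ or both outside it, so the walk ends with the bit it started with, in either colour.

Hence the structure is balanced for every view. ∎

## IV. Letters that imply other letters

An *ordered alphabet* is a finite partially ordered set $\Gamma$ of letters, with a distinguished maximal letter $t$ and a letter $\#$ incomparable with all others. A *$\Gamma$-structure* is a coloured structure in which, for each colour:

- if $\ell\ge\ell'$, every $\ell$-edge is also an $\ell'$-edge;
- the target of every $t$-edge has a $t$-loop;
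- both endpoints of every edge have $\#$-loops.

It is *tame* if it is finite, all its $t$-edges are loops, and $\#$ is the full relation in both colours.

**Lemma 4.** *One can assign to each $\ell\in\Gamma$ a word $[\ell]$ over $E$ so that, with $[\cdot]$ extended to words by substitution:*

1. *for every coloured graph there is a $\Gamma$-structure in which each word $w$ defines, in each colour, the relation that $[w]$ defines in the graph;*
2. *for every tame $\Gamma$-structure there is a finite coloured graph with the same property.*

*Proof.* Number the letters other than $\#$ by $1,\dots,k$. Let ${\downarrow}\ell$ be the set of numbers of the letters $\le\ell$. For $S\subseteq\{0,\dots,k\}$ put
$$A_S=EE\,Z_0\,EE\,Z_1\cdots EE\,Z_k\,EE,$$
where $Z_i$ is empty if $i\in S$, and $Z_i=E^{-1}E$ otherwise.

Count $E$ as $+1$ and $E^{-1}$ as $-1$. The path $A_S$ goes from height $0$ to height $2k+4$, and its inner vertices lie strictly between these heights. It has three consecutive forward edges from height $2i$ to height $2i+3$ exactly when $i\in S$. Also, $EE^{-1}E$ folds onto $E$. Hence there is an $A_S$-walk from the bottom to the top of the path $A_{S'}$ if and only if $S\subseteq S'$.

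With $T={\downarrow}t\cup\{0\}$, define
$$[t]=A_TA_T^{-1},\qquad [\#]=A_\emptyset A_\emptyset^{-1},\qquad [\ell]=A_{{\downarrow}\ell}A_{\{0\}}^{-1}\ \text{ for the other letters.}$$

For (1), interpret $\ell$ by $[\ell]$. The three conditions on $\Gamma$-structures follow from the preceding paragraph.

For (2), replace every $\ell$-edge by a fresh path $[\ell]$ of the same colour. Give the old vertices height $0$. Each fresh path consists of two halves meeting at a peak of height $2k+4$. By counting heights, an $[\ell']$-walk starts at an old vertex, climbs one half of a fresh path, and descends a half of the same path.

If $\ell'=\#$, this creates no new pair, since $\#$ was full. If $\ell'=t$, the path must come from a $t$-loop. Otherwise it comes either from a $t$-loop with $t\ge\ell'$, or from an $\ell$-edge with $\ell\ge\ell'$, traversed forwards. In each case the endpoints were already joined by an $\ell'$-edge. ∎

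Substitution preserves the form of path queries and look-ahead queries. By Lemma 4 and the choice of $\mathcal M$, it is enough to prove:

**Theorem 5 (Theorem 1 restated).** *There are an ordered alphabet $\Gamma$ and queries $Q_0$, $\mathcal Q_N$ over $\Gamma$, of the form described in Theorem 1, such that:*

1. *if $\mathcal M$ accepts $N$, every $\Gamma$-structure balanced for $\mathcal Q_N$ is balanced for $Q_0$;*
2. *if $\mathcal M$ rejects $N$, some tame $\Gamma$-structure is balanced for $\mathcal Q_N$ but not for $Q_0$.*

## V. Views that run programs

### A. The query and the base views

The *base letters* are $\lambda,\mu,\rho,t,\#$ and the *tape letters*
$$a,\ b,\ \hat a,\ \hat b,\ c_1,\ c_2,\ c_3,\ d,\ e_1,\ e_2.$$
Their order is generated by $\hat a>a$, $\hat b>b$, and $t>\ell$ for every tape letter $\ell$. The query is
$$Q_0=\lambda\,\mu\,t\,\mu\,\rho.$$
The *base views* are:

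- the frame views $\mu$, $\ \lambda\mu t\mu$, $\ \mu t\mu\rho$;
- the grid views $\hat a\hat b$, $\ bab$;
- the left views $c_1ab$, $\ c_2c_1ab$, $\ c_3c_2c_1ab$;
- the right views $bae_1$, $\ bae_1e_2$.

We also put $\kappa_G=\mu\rho$ and $\kappa_R=d$. Appending $\kappa_X$ to a word will let us ask for a walk of the particular colour $X$.

### B. Shadows, rules and the gate

Let $w$ be a word over the base letters other than $t$ and $\#$. A *shadow* of $w$ is obtained by replacing each occurrence of a letter by a new letter, placed directly below it in the order. The alphabet $\Gamma$ consists of the base letters and the shadow letters introduced below.

A *program* has finitely many unary *predicates*, each of *sort* $a$ or $a^{-1}$. It has finitely many *rules* $P\leftarrow\varphi$ and one *goal* $\varphi_0$. Here $\varphi$ and $\varphi_0$ are sequences of *moves* $\langle w\rangle$ and *checks* $P'?$, beginning with a move.

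We read these sequences as words over $\Gamma$.

- A move $\langle w\rangle$ is a shadow of $w$. The first move of each rule has a shadow of its own. All other moves with the same $w$ share one shadow.
- A check $P?$ is $\pi_P\pi_P^{-1}$, where $\pi_P$ is a shadow of the sort of $P$, used for this predicate only.

The *program views* are the shadows of all moves, together with the word
$$P?\ \varphi\ \#$$
for every rule $P\leftarrow\varphi$.

Finally, let $\theta$ be a shadow of $(\lambda\mu d)^{-1}(\lambda\mu d)$, used nowhere else. The look-ahead view, which we call the *gate*, is
$$\Lambda(x,y)=t(x,y)\wedge\exists y'\,(\theta\varphi_0)(y,y').$$

### C. What the program views do

Let $H$ be a set of pairs $(P,x)$, each consisting of a predicate and a vertex. An *$H$-run* of $\varphi$ executes $\varphi$ from left to right. A move $\langle w\rangle$ follows a monochromatic $w$-walk, whose colour may be chosen anew for each move. A check $P?$ stays at the current vertex $x$ and requires $(P,x)\in H$.

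We say that $P$ *holds* at $x$ if $\pi_P$-walks of both colours start at $x$.

**Lemma 6.** *Consider a $\Gamma$-structure balanced for the program views, and let $H=\{(P,x):P\text{ holds at }x\}$. Let $\varphi$ be a rule body or the goal, and suppose it has an $H$-run from $y$. Then $\varphi$-walks of both colours start at $y$. If moreover $P\leftarrow\varphi$ is a rule, and a walk spelling the sort of $P$ starts at $y$, then $P$ holds at $y$.*

*Proof.* A monochromatic $w$-walk is also a walk spelling any shadow of $w$. Shadows of moves are views, so each move can be made in both colours. Each check can be made in both colours by going along an edge and back. This proves the first claim.

For the second, take the colour of the given edge at $y$. In that colour a $P?\varphi\#$-walk starts at $y$. Since this word is a view, such a walk also starts at $y$ in the other colour. Both begin with $\pi_P$. ∎

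For the converse, let $\mathbb B$ be a finite coloured structure over the base letters other than $\#$. Assume that it respects the order, that its $t$-edges are loops, and that its $a$-edges of each colour form a partial injection.

Let $F$ be a set of pairs $(P,x)$ with $x\in\mathbb B$; we call them *forbidden*. Say that $(P,x)$ *has colour $X$* if an $X$-coloured walk spelling the sort of $P$ starts at $x$. Put
$$H_X=\{(P,x):(P,x)\notin F\ \text{ or }\ (P,x)\text{ has colour }X\}.$$
Call $F$ *safe* if, whenever $(P,y)\in F$ has colour $X$, no rule for $P$ has an $H_X$-run from $y$ in $\mathbb B$.

**Lemma 7.** *If $F$ is safe, then $\mathbb B$ extends to a tame $\Gamma$-structure $\mathbb D$ such that:*

1. *no edges of base letters other than $\#$ are added;*
2. *$\mathbb D$ is balanced for the program views;*
3. *an $X$-coloured $\varphi_0$-walk starts at $y\in\mathbb B$ only if $\varphi_0$ has an $H_X$-run from $y$ in $\mathbb B$;*
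4. *a new vertex $\Omega$ has loops of all shadow letters in both colours, and the only other edges of letters of $\theta$ are those required by the order.*

*Proof.* First add the shadow edges required by the order, and call them *inherited*. Then add the following, all in both colours:

- the vertex $\Omega$ with its loops;
- for each shadow of a move $\langle w\rangle$, and each pair joined in $\mathbb B$ by a monochromatic $w$-walk, a fresh path between that pair spelling the shadow;
- for each $(P,y)\notin F$ with $y\in\mathbb B$, a $\pi_P$-step from $y$ to a fresh leaf;
- for each such $(P,y)$ and each rule for $P$, a step from $y$ to $\Omega$ spelling the first symbol of the rule body.

Finally make $\#$ full. Claims (1) and (4) are immediate.

The letters of a shadow are distinct and occur in no other shadow. So a walk spelling the shadow of a move is entirely inherited, or is a whole fresh path, or is at $\Omega$ from its first step on. In all three cases its endpoints are joined in both colours. Hence these views are balanced. Such a walk can lead from $y\in\mathbb B$ to $\Omega$ only if it is the first move of a rule for some $P$ with $(P,y)\notin F$.

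Since $a$ is a partial injection in each colour, a monochromatic $P?$-walk returns to its starting point. In colour $X$, it exists exactly at $\Omega$ and at those $x\in\mathbb B$ with $(P,x)\in H_X$. This proves (3).

It remains to consider a view $P?\varphi\#$. As $\#$ is full, only the starting points of its walks matter. Walks of both colours start at $\Omega$. They also start at every $y\in\mathbb B$ with $(P,y)\notin F$, by going to $\Omega$. If $(P,y)\in F$, a walk of colour $X$ from $y$ would show that $(P,y)$ has colour $X$, and would give an $H_X$-run of $\varphi$ in $\mathbb B$. Safety excludes this. ∎

## VI. The program

The base views will generate a grid of alternating *$u$-rows* and *$v$-rows*. Each row used by the machine has a *mark*, $G$ or $R$, which can be read at one of its ends. Marks let the program tell up from down. The configuration $(q,i,s)$ will live in column $2i+1$ of the $v$-row numbered $s$.

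Below, $X$ ranges over both colours.

**Reading marks.** The predicates $M^v_X$ have sort $a$, and the predicates $M^u_X$ have sort $a^{-1}$.
$$M^v_X\leftarrow\langle ae_1\rangle\langle e_2\kappa_X\rangle,\qquad M^v_X\leftarrow\langle ab\rangle\,M^v_X?\tag{R1}$$
$$M^u_X\leftarrow\langle(c_1a)^{-1}\rangle\langle(c_3c_2)^{-1}\kappa_X\rangle,\qquad M^u_X\leftarrow\langle(ba)^{-1}\rangle\,M^u_X?\tag{R2}$$

**Running the machine.** Add to $\mathcal M$ three states $\iota,\iota',\nu$ and five transitions:
$$(\iota,\mathrm{dec}_1,\iota),\quad(\iota,\mathrm{zero}_1,\iota'),\quad(\iota',\mathrm{add},q_0),\quad(\nu,\mathrm{dec}_2,\nu),\quad(\nu,\mathrm{zero}_2,\mathrm{acc}).$$
The operation $\mathrm{add}$ adds $N$ to the first counter. The states $\iota,\iota'$ load the input. The state $\nu$ will verify that a row number is not negative.

For each state $q$ there are predicates $P_{q,X}$ of sort $a$. For each transition $\tau=(q,\mathit{op},q')$ there are predicates $P_{\tau,X}$ of sort $a^{-1}$, and the rules
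$$P_{q,X}\leftarrow\langle(bab)^{-1}\rangle\ M^u_{X'}?\ P_{\tau,X}?\tag{R3}$$
$$P_{\tau,X}\leftarrow\gamma_{\mathit{op}}\ M^v_Y?\ P_{q',Y}?\ \eta_{\mathit{op}}\tag{R4}$$
with the following parameters. For $\mathrm{add}$ we include only the rules with $X=G$.

| $\mathit{op}$ | $X'$ | $Y$ | $\gamma_{\mathit{op}}$ | $\eta_{\mathit{op}}$ |
|---|---|---|---|---|
| $\mathrm{inc}_1$ | $X$ | $X$ | $\langle bab\rangle\langle ab\rangle^2$ | empty |
| $\mathrm{add}$ | $X$ | $X$ | $\langle bab\rangle\langle ab\rangle^{2N}$ | empty |
| $\mathrm{dec}_1$ | $X$ | $X$ | $\langle(ba)^{-1}\rangle^2\langle bab\rangle$ | empty |
| $\mathrm{zero}_1$ | $X$ | $X$ | $\langle bab\rangle$ | $\langle(bab)^{-1}\rangle\langle(c_1a)^{-1}\rangle$ |
| $\mathrm{inc}_2$ | $X$ | $\bar X$ | $\langle bab\rangle$ | empty |
| $\mathrm{dec}_2$ | $\bar X$ | $\bar X$ | $\langle bab\rangle$ | $P_{\nu,\bar X}?$ |
| $\mathrm{zero}_2$ | $X$ | $X$ | $\langle bab\rangle$ | $\langle(bab)^{-1}\rangle\langle b\kappa_G\rangle$ |

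Acceptance is the rule
$$P_{\mathrm{acc},X}\leftarrow\langle(bab)^{-1}\rangle.\tag{R5}$$

**Entering the grid.** The predicates $T_X$ have sort $a^{-1}$.
$$T_X\leftarrow\langle ba\rangle\ T_{\bar X}?\ \langle b\kappa_{\bar X}\rangle\tag{R6}$$
$$T_G\leftarrow\langle bab\rangle\ P_{\iota,G}?\ \langle ae_1\rangle\langle e_2\kappa_G\rangle\tag{R7}$$
The goal is
$$\varphi_0=\langle c_2c_1a\rangle\ T_G?\ \langle b\kappa_G\rangle.$$

The set $\mathcal Q_N$ consists of the base views, the program views and the gate. Only the view of rule (R4) for $\mathrm{add}$ depends on $N$. It has the form $w_1w_2^Nw_3$, where $w_2=\langle ab\rangle^2$ uses the shared shadow. In particular, $\Gamma$ does not depend on $N$.

## VII. How to spin a red thread

Suppose that $\mathcal M$ accepts $N$. Take a $\Gamma$-structure balanced for $\mathcal Q_N$, with a green $Q_0$-walk from $o$ to $o'$. The view $\lambda\mu t\mu$ gives vertices with
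$$o\xrightarrow{\lambda}_R f\xrightarrow{\mu}_R h_0\xrightarrow{t}_R h\xrightarrow{\mu}_R f'\xrightarrow{\rho}_G o'.\tag{1}$$
By the view $\mu$, both $\mu$-edges are also green. The vertex $h$ has a red $t$-loop, and hence red loops of all tape letters. For each $X$, an $X$-coloured $\kappa_X$-walk starts at $h$.

We will show that the $t$-edge in (1) is green as well.

### A. Growing the grid

Fix an odd $L$ such that $2i+1\le L$ for all configurations $(q,i,s)$ of the accepting computation.

A *source* is a vertex reached from $h$ by a $c_3$-edge followed by a $c_2$-edge, of any colours. A *$u$-row* consists of a source $x$ and vertices $u_0,\dots,u_L$ with
$$x\xrightarrow{c_1a}_G u_0,\qquad u_{n-1}\xrightarrow{ba}_{\chi(n)}u_n\quad(1\le n\le L).$$
It has mark $X$ if $h\xrightarrow{c_3c_2}_X x$. It may have no mark.

A *$v$-row with mark $X$* consists of vertices $v_0,\dots,v_L,y$ with
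$$v_n\xrightarrow{ab}_{\chi(n)}v_{n+1}\quad(0\le n<L),\qquad v_L\xrightarrow{ae_1}_R y\xrightarrow{e_2}_X h.$$
A $u$-row and a $v$-row are *adjacent* if $u_n\xrightarrow{b}_{\chi(n)}v_n$ for all $n$. We do not require any of these vertices to be distinct.

**Lemma 8.** *Let $V$ be a $v$-row.*

1. *If a source $x$ has a monochromatic $c_1ab$-walk to $v_0$, then some $u$-row with source $x$ is adjacent to $V$.*
2. *If a $u$-row $U$ is adjacent to $V$, then for each $X$ there are a $u$-row with mark $X$ adjacent to $V$, and a $v$-row with mark $X$ adjacent to $U$.*

*Proof.* (1) The view $c_1ab$ gives a green walk, which supplies $u_0$. Given $u_n$ with $n<L$, we have $u_n\xrightarrow{bab}_{\chi(n)}v_{n+1}$. The corresponding walk of the other colour supplies $u_{n+1}$.

(2) The source of $U$ has $c_1ab$-walks of both colours to $v_0$. Extend one of them backwards by the $c_2$-edge and apply the second left view. Then extend by the $c_3$-edge and apply the third. We get $c_3c_2c_1ab$-walks of both colours from $h$ to $v_0$. The one of colour $X$ supplies a source to which (1) applies.

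In the same way, the right views give $u_L\xrightarrow{bae_1}_X y'\xrightarrow{e_2}_X h$ for some $y'$. A red $bae_1$-walk from $u_L$ to $y'$ supplies the last vertex $v_L$ of a new row. Given its vertex $v_{n+1}$, we have $u_n\xrightarrow{bab}_{\chi(n+1)}v_{n+1}$. The corresponding walk of the other colour supplies $v_n$. ∎

By the view $\hat a\hat b$, there are $ab$-walks of both colours from $h$ to itself. So the constant sequence $h,\dots,h$ is a $v$-row.

The view $c_2c_1ab$ gives a green walk from $h$ to $h$. Its second vertex is a source, because $h$ has a $c_3$-loop. Lemma 8(1) yields a $u$-row $U^*$ with
$$h\xrightarrow{c_2c_1a}_G u^*_0,\qquad u^*_n\xrightarrow{b}_{\chi(n)}h.\tag{2}$$
Repeated use of Lemma 8(2) now gives a sequence
$$U^*,\ V_0,\ U_0,\ V_1,\ U_1,\ \dots$$
in which consecutive rows are adjacent, and $V_s$ and $U_s$ have mark $\chi(s)$.

### B. Opening the gate

Every $u_n$ has an incoming $a$-edge, and every $v_n$ an outgoing one. So Lemma 6 lets us apply the rules at these vertices.

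**Lemma 9.** *$\varphi_0$-walks of both colours start at $h$.*

*Proof.* By (R1) and (R2), and induction along the row, the appropriate predicate $M^u_X$ or $M^v_X$ holds at every $u_n$ or $v_n$ of a row with mark $X$.

Call a configuration $(q,i,s)$ with $2i+1\le L$ *won* if $P_{q,\chi(s)}$ holds at the vertex $v_{2i+1}$ of $V_s$. By (R5), configurations with state $\mathrm{acc}$ are won.

Suppose an enabled transition $\tau$ leads from $(q,i,s)$ to a won configuration. For $\mathrm{add}$ assume $s=0$, and for $\mathrm{dec}_2$ assume that $(\nu,i,s-1)$ is also won. We claim that $(q,i,s)$ is won.

Let $U=U_{s-1}$ for $\mathrm{dec}_2$, and $U=U_s$ otherwise. From the vertex $u_{2i}$ of $U$, the sequence $\gamma_{\mathit{op}}$ leads to the vertex of the new configuration. Both checks of (R4) succeed there, and so does $\eta_{\mathit{op}}$:

- for $\mathrm{zero}_1$, go to $u_0$ and then to its source;
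- for $\mathrm{zero}_2$, go to $u^*_{2i}$ and use (2);
- for $\mathrm{dec}_2$, use the extra assumption.

So $P_{\tau,\chi(s)}$ holds at $u_{2i}$, and (R3) proves the claim.

By induction on $s$, all configurations $(\nu,i,s)$ with $2i+1\le L$ are won. Going backwards along the accepting computation, $(q_0,N,0)$ is won. Hence so are $(\iota',0,0)$ and all $(\iota,i,0)$ with $2i+1\le L$.

In particular, $P_{\iota,G}$ holds at the vertex $v_L$ of $V_0$, a row with mark $G$. By (R7), $T_G$ holds at $u^*_{L-1}$. By (R6) and (2), $T_{\chi(n)}$ holds at $u^*_n$ for $n=L-1,\dots,0$. So the goal has a run from $h$, and Lemma 6 applies. ∎

Since $t>d$, (1) contains a red $\lambda\mu d$-walk from $o$ to $h$. So $h\xrightarrow{\theta}_R h$. By Lemma 9, $(h_0,h)$ is a red answer to the gate, and hence a green one. Thus the $t$-edge in (1) is green, and $f\xrightarrow{\mu t\mu\rho}_G o'$. The last frame view makes this walk red. Together with the first edge of (1), it gives a red $Q_0$-walk from $o$ to $o'$.

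This proves Theorem 5(1).

> **Outline.** From now on, $\mathcal M$ rejects $N$. We write down a finite structure balanced for the base views. We then find a safe set of forbidden pairs that keeps the gate shut.

## VIII. A finite web

Fix an odd $K$ such that $2i+1\le K-2$ and $s\le K-2$ for all configurations $(q,i,s)$ of the rejecting computation.

The *columns* are $0,\dots,K$. Put $n^+=n+1$ for $n<K$, and $K^+=K-1$. Thus $\chi(n^+)=\chi(n+1)$ for every column $n$.

There are $v$-rows $V_s$ for $-2\le s\le K$ and $u$-rows $U_s$ for $-3\le s\le K$, all with mark $\chi(s)$. The row $U_s$ is adjacent to $V_s$ and $V_{s+1}$, where $V_{-3}$ means $V_{-1}$ and $V_{K+1}$ means $V_{K-1}$. One more $u$-row, $U^*$, has no mark and is adjacent only to $V_0$.

Each $U_s$ has exactly one neighbour of each mark. Each $V_s$ has neighbours of both marks.

The structure $\mathbb B$ has the edges listed below and those implied by the order. Different names denote different vertices, except that $x_R=y_R=h$.

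**The frame.** For both $X$, put $o\xrightarrow{\lambda}_X f_X$ and $f'_X\xrightarrow{\rho}_X o'$. There are three paths of $\mu$-edges, in both colours:
$$f_R\to h\to f'_G,\qquad f_G\to h'\to f'_R,\qquad f_G\to h''\to f'_G.$$
Each of $h,h',h''$ has a red $t$-loop. The vertex $h''$ also has a green $t$-loop, and $h'$ has green loops of all tape letters.

**The rows.** Each $u$-row has its own vertices $u_n,u'_n$, and each $v$-row its own vertices $v_n,v'_n$, with
$$u'_n\xrightarrow{a}_{\chi(n)}u_n\xrightarrow{b}_{\chi(n+1)}u'_{n^+},\qquad v_n\xrightarrow{a}_{\chi(n)}v'_n\xrightarrow{b}_{\chi(n)}v_{n^+}.$$
For adjacent rows, put $u_n\xrightarrow{b}_{\chi(n)}v_n$.

**The left end.** Put
$$h\xrightarrow{c_3}_G j\xrightarrow{c_2}_G x_G,\qquad j\xrightarrow{c_2}_R x_*,\qquad h\xrightarrow{c_2}_G x_*.$$
In every $u$-row put $x_*\xrightarrow{c_1}_G u'_0$. If the row has mark $X$, also put $x_X\xrightarrow{c_1}_G u'_0$.

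A vertex $\delta$ has a red $a$-loop, red $c_1$-edges from $x_G,x_R,x_*$, and a red $b$-edge to $v_0$ in every $v$-row.

**The right end.** Put $y_G\xrightarrow{e_2}_G h$. For odd $n$, put $v'_n\xrightarrow{e_1}_R y_X$ in every $v$-row with mark $X$. For even $n$, put green $e_1$-edges from $u_n$ to $y_G$ and $y_R$ in every $u$-row.

**Around $h$.** The remaining edges attach $U^*$ to $h$ and balance the walks that this creates. For all $n$ and both $X$, put
$$h\xrightarrow{\hat a}_G p\xrightarrow{\hat b}_G h,\qquad u^*_n\xrightarrow{b}_{\chi(n)}h,\qquad u^*_n\xrightarrow{b}_{\chi(n+1)}k,\qquad k\xrightarrow{a}_X k_X.$$
Add, in both colours:

- $a$-loops at $g$ and at $g'$;
- $b$-edges from $g$ to $h,g,g'$;
- $b$-edges from each of $h,k_G$ to $g,g'$;
- $b$-edges from each of $p,k_R$ to $g$;
- $e_1$-edges from $g'$ to $y_G,y_R$;
- a $c_1$-edge from $x_G$ to $g$.

Finally put $h\xrightarrow{c_1}_G g$, $\ x_*\xrightarrow{c_1}_R g$ and $x_*\xrightarrow{c_1}_G k$.

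All $t$-edges are loops, and the $a$-edges of each colour form a partial injection, as Lemma 7 requires.

**Lemma 10.** *$\mathbb B$ is balanced for the base views. It has a green $Q_0$-walk and no red one.*

*Proof.* The view $\mu$ is clearly balanced. The only answer to $\lambda\mu t\mu$ is $(o,f'_G)$, obtained through $h''$ in green and through $h$ in red. The only answer to $\mu t\mu\rho$ is $(f_G,o')$, obtained through $h''$ in green and through $h'$ in red. There is a green $Q_0$-walk through $h''$. A red one would have to reach $f'_G$, which has no red $\rho$-edge.

The other base views use only tape letters. With respect to these letters, $h'$ and $h''$ are isolated vertices with all loops in both colours, so we may ignore them. The only remaining answer to $\hat a\hat b$ is $(h,h)$, in both colours.

Let $Z=\{h,g,g'\}$ and $W=\{y_G,y_R\}$. The endpoints of the $ab$-walks and $ae_1$-walks from the vertices around $h$ are:

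| start | green $ab$ | red $ab$ | green $ae_1$ | red $ae_1$ |
|---|---|---|---|---|
| $h$ | $\{h,g\}$ | $Z$ | $\emptyset$ | $\{y_R\}$ |
| $g$ | $Z$ | $Z$ | $\emptyset$ | $\emptyset$ |
| $g'$ | $\emptyset$ | $\emptyset$ | $W$ | $W$ |
| $k$ | $\{g,g'\}$ | $\{g\}$ | $\emptyset$ | $\emptyset$ |

From $u_n$, a $bab$-walk of colour $\chi(n)$ passes through $v_n$ in an adjacent row. One of colour $\chi(n+1)$ passes through $u_{n^+}$. In $U^*$ there are also the walks through $h$ and through $k$, respectively. For odd $n$, the red $bae_1$-walks from $u_n$ reach all of $W$ through the two marked neighbours, or through $V_0$ and $h$ in the case of $U^*$. The green ones reach $W$ through $u_{n^+}$.

We obtain the following endpoints, **the same in both colours**:

| start | $bab$ | $bae_1$ |
|---|---|---|
| $u_n$ in $U_s$ | $v_{n^+}$ in the adjacent rows | $W$ for odd $n$, otherwise $\emptyset$ |
| $u^*_n$, $n$ even | $v_{n^+}$ in $V_0$, and $h,g$ | $\emptyset$ |
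| $u^*_n$, $n$ odd | $v_{n^+}$ in $V_0$, and $h,g,g'$ | $W$ |
| $h,\ g,\ k_G$ | $Z$ | $W$ |
| $p,\ k_R$ | $Z$ | $\emptyset$ |

The only other vertices with outgoing $b$-edges are the $v'_n$ and $\delta$. Each of these edges leads to a vertex whose only outgoing $a$-edge has the opposite colour, so it starts no monochromatic $ba$-walk.

Thus $bab$ and $bae_1$ are balanced. So is $bae_1e_2$, because the $e_2$-edges are exactly $y_X\xrightarrow{e_2}_X h$.

In both colours, the answer to $c_1ab$ is
$$\{x_G,x_R,x_*\}\times\bigl(Z\cup\{v_0\text{ of every }v\text{-row}\}\bigr).$$
Indeed, the vertices $v_0$ are reached through $\delta$ in red, and through the marked $u$-rows in green. The set $Z$ is reached through $g$, with two exceptions. From $x_R=h$ in red it is reached through the loops at $h$. From $x_*$ in green it is reached through $k$ and $u^*_0$.

Finally, each of $h$ and $j$ has $c_2$-edges of both colours into $\{x_G,x_R,x_*\}$, and $h$ has $c_3$-edges of both colours into $\{h,j\}$. There are no other such edges. So the two longer left views are balanced too. ∎

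## IX. Keeping the gate shut

Let $\mathcal C$ consist of the following triples (state, column, row):

- $(q,2i+1,s)$, for each configuration $(q,i,s)$ of the rejecting computation;
- $(\iota',1,0)$, and $(\iota,n,0)$ for all odd columns $n$;
- $(\nu,n,s)$, for all odd columns $n$ and $s\in\{-1,-2\}$.

No triple has state $\mathrm{acc}$. The set $F$ of forbidden pairs consists of:

1. $(M^u_X,u_n)$ and $(M^v_X,v_n)$, for all $n$, in every row that does not have mark $X$;
2. $(P_{q,\chi(s)},v_n)$ in row $V_s$, for each $(q,n,s)\in\mathcal C$;
3. $(P_{\tau,\chi(s)},u_m)$, for each $(q,n,s)\in\mathcal C$, each transition $\tau$ from $q$, and each $m$ with $m^+=n$. Here $u_m$ lies in any row adjacent to $V_s$ with the mark $X'$ that (R3) prescribes for $\tau$ and $X=\chi(s)$;
4. $(T_{\chi(n)},u^*_n)$, for all $n$.

**Lemma 11.** *$F$ is safe, and $\varphi_0$ has no $H_R$-run from $h$.*

*Proof.* A forbidden pair in column $n$ has colour $\chi(n)$ only. So a run that starts from such a pair is *blocked* when it checks a forbidden pair in a column of the opposite parity. We show that every attempted run is blocked or meets an impossible move.

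We use the following facts, read off from $\mathbb B$.

- The move $\langle ab\rangle$ takes $v_n$ only to $v_{n^+}$ in the same row.
- The move $\langle(ba)^{-1}\rangle$ takes $u_n$ only to vertices $u_m$ of the same row with $m^+=n$.
- The move $\langle(bab)^{-1}\rangle$ takes $v_n$ only to vertices $u_m$ of adjacent rows with $m^+=n$.
- Among the vertices connected to $h$ by tape letters, a monochromatic $\kappa_X$-walk starts only at $h$, and it has colour $X$.

*Rules (R1) and (R2).* The recursive rules are blocked after one move.

In a $v$-row with mark $\bar X$, the move $\langle ae_1\rangle$ can lead only to $y_{\bar X}$. The $e_2$-edge there has colour $\bar X$, so $\langle e_2\kappa_X\rangle$ is impossible.

In a $u$-row without mark $X$, the move $\langle(c_1a)^{-1}\rangle$ can lead only to $x_*$ or $x_{\bar X}$. Neither is the end of an $X$-coloured $c_3c_2$-walk from $h$, so the second move is impossible.

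*Rule (R3).* The first move leads to an even column of an adjacent $u$-row. If that row lacks mark $X'$, the first check blocks the run. Otherwise the second check does, by item 3.

*Rule (R4).* Consider a pair of item 3 arising from $(q,n,s)\in\mathcal C$ and $\tau=(q,\mathit{op},q')$. The sequence $\gamma_{\mathit{op}}$ leads to an odd column $n'$ of an adjacent $v$-row. The check $M^v_Y?$ blocks the run unless that row has mark $Y$.

The row is then $V_{s+1}$ for $\mathrm{inc}_2$, $V_{s-1}$ for $\mathrm{dec}_2$, and $V_s$ otherwise. The column is $n'=n$, except for $\mathrm{inc}_1$, $\mathrm{add}$ and $\mathrm{dec}_1$. These go forward two columns, forward $2N$ columns, and back two columns, respectively.

For the triples of the rejecting computation, the choice of $K$ ensures that these changes are exactly the counter operations. A transition that is not enabled cannot be completed:

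- $\mathrm{dec}_1$ at $n=1$ would need a $ba$-predecessor of $u_0$, and there is none;
- $\eta_{\mathrm{zero}_1}$ needs a $c_1a$-predecessor, so it is possible only at $n=1$;
- $\eta_{\mathrm{zero}_2}$ needs an adjacent row with a $b$-edge to $h$, so it is possible only in $V_0$;
- $\mathrm{dec}_2$ at $s=0$ is blocked by the check of $P_{\nu,R}$ in $V_{-1}$.

An enabled transition leads to the next triple of the computation, since $\mathcal M$ is deterministic. The check $P_{q',Y}?$ then blocks the run.

The other triples are handled in the same way. From $\iota$, the transition $\mathrm{dec}_1$ stays in the odd columns of $V_0$, and $\mathrm{zero}_1$ can succeed only at $(\iota',1,0)$. From there, $\mathrm{add}$ leads to $(q_0,2N+1,0)\in\mathcal C$. From $\nu$, the transition $\mathrm{dec}_2$ stays in $V_{-1}$ and $V_{-2}$, where $\eta_{\mathrm{zero}_2}$ is impossible.

*Rule (R5).* No pair with predicate $P_{\mathrm{acc},X}$ is forbidden.

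*Rule (R6).* From $u^*_n$, the move $\langle ba\rangle$ can reach $u^*_{n^+}$, $k_{\chi(n+1)}$, the vertex $v'_n$ of $V_0$, and one more vertex. That vertex is $p$ for even $n$ and $h$ for odd $n$. The last move of the rule needs a $b$-edge to $h$ of colour $\chi(n+1)$. Only $u^*_{n^+}$ has one, and the check blocks the run there.

*Rule (R7).* From $u^*_n$ with $n$ even, the move $\langle bab\rangle$ reaches only $h$, $g$ and the vertex $v_{n^+}$ of $V_0$. At $v_{n^+}$ the check blocks the run. At $g$ the move $\langle ae_1\rangle$ is impossible. From $h$ that move leads only to $h$, whose only outgoing $e_2$-edge is red, so $\langle e_2\kappa_G\rangle$ is impossible.

Thus $F$ is safe.

*The goal.* From $h$, the move $\langle c_2c_1a\rangle$ reaches $h$ and $\delta$ in red, and $k_G$ and the vertices $u_0$ in green. Of these, only $u^*_0$ has the green $b$-edge to $h$ that the last move needs. But $(T_G,u^*_0)$ is forbidden and has only the colour green. So it is not in $H_R$. ∎

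Let $\mathbb D$ be the structure given by Lemma 7 for $\mathbb B$ and $F$. Add, in both colours, a step from $h''$ to $\Omega$ spelling the first symbol of $\theta$. This affects no view except the gate, and the structure remains tame. By Lemmas 7 and 10, it is balanced for the base views and the program views, but not for $Q_0$.

**Lemma 12.** *The resulting structure is balanced for the gate.*

*Proof.* The only $t$-edges are the loops at $h,h',h''$.

At $h''$, the loop has both colours, and $\theta\varphi_0$-walks of both colours go through $\Omega$. So $(h'',h'')$ is an answer in both colours.

At $h'$, the loop is only red. No red $\theta$-walk starts there, because $f_G$ has no incoming red $\lambda$-edge. So $(h',h')$ is not an answer in either colour.

At $h$, the loop is only red. The only red $\theta$-walk from $h$ visits $h,f_R,o,f_R,h$ and ends at $h$. By Lemmas 7(3) and 11, no red $\varphi_0$-walk starts there. So $(h,h)$ is not an answer in either colour. ∎

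This proves Theorem 5(2), and with it Theorem 1.
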